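# WEIGHTED SPARSE DECOMPOSITION BEYOND HALF THE SPARK FOR RANDOMLY PERTURBED DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solution of an underdetermined linear system is known to be the unique minimizer of the weighted $\ell^0$-norm if its cost is below half the sum of the $\mathrm{spark}(\mathbf A)$ smallest weights. For generic dictionaries with $n$ rows, this is the case $L=1$ of a family of uniqueness tests that use $L$ solutions at once, and whose bound per solution approaches the whole sum of the $n$ smallest weights. Our main result is that these bounds survive noise. After a Gaussian perturbation of any normalized $n\times m$ dictionary ($n<m\le e^n$), with high probability, any $L+1$ approximate solutions whose total cost is below the bound contain two at distance at most $K$ times the noise level. This holds for all weights and all data at once. At the full bound, $K\le m^{O(n)}$ for fixed $L$ and perturbation size. If a fixed fraction of the $n$ weights is given up, $K$ is polynomial in $m/n$ alone. The full bound is optimal to within one weight per solution. For Gaussian dictionaries with equal weights, the power of $m/n$ is optimal up to a logarithmic factor as the sparsity approaches $n$.

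***Index Terms***— Weighted sparse decomposition, uniqueness, stability, spark, list decoding.

## 1. INTRODUCTION

Compressive sampling [1] and signal representation over redundant dictionaries [2] both lead to linear systems with fewer equations than unknowns. Let $\mathbf A=[\mathbf a_1,\dots,\mathbf a_m]$ be a real $n\times m$ dictionary with $m>n$, and let $w_i\ge0$ be the price of using the $i$-th atom. Babaie-Zadeh, Mehrdad and Giannakis [3] studied the problem

$$(P_{0,\mathbf w}):\quad \min_{\mathbf s}\ \|\mathbf s\|_{0,\mathbf w}\triangleq\sum_{i:\,s_i\ne0}w_i\quad\text{s.t. }\mathbf{As}=\mathbf x. \tag{1}$$

We call $\|\mathbf s\|_{0,\mathbf w}$ the *cost* of $\mathbf s$. Write $w_{(1)}\le\dots\le w_{(m)}$ for the sorted weights, $\mathcal S_{\mathbf w}(k)\triangleq w_{(1)}+\dots+w_{(k)}$, and $\mathrm{spark}(\mathbf A)$ for the size of a smallest dependent set of columns. Extending [4], Theorem 2 of [3] states that a solution $\mathbf s$ is the only minimizer of (1) whenever

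$$\|\mathbf s\|_{0,\mathbf w}<\tfrac12\,\mathcal S_{\mathbf w}(\mathrm{spark}(\mathbf A)). \tag{2}$$

The stability of $P_{0,\mathbf w}$ was left there as future work.

The exact threshold for unique recovery has since been determined in the theory of the weighted-Hamming metric [5, 6]. For full spark matrices it exceeds (2) by at most half of one weight. In the unweighted case, stability is known up to half the spark [7], and uniqueness beyond that point is known for almost every signal [8]. Lists of noisy solutions were studied in [9], under restrictions on coherence and on the overlap of supports. Closest to this paper is the theorem of Brakensiek, Gopi and Makam [10] that generic matrices attain the generalized Singleton bound. It concerns exact, unweighted solutions and gives no estimate under noise.

Here, (2) is replaced by the thresholds

$$T_{\mathbf w}(L,q)\triangleq L\,\mathcal S_{\mathbf w}(q)+w_{(q+1)},\qquad L\ge1,\quad 1\le q\le n, \tag{3}$$

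on the total cost of $L+1$ solutions. The noiseless statement for generic matrices, Theorem 1, is a short consequence of [10]. The main contribution is Theorem 2, which proves the same thresholds under arbitrary bounded noise, with explicit error bounds, for dictionaries that have undergone a Gaussian perturbation.

Section 2 explains the idea and the obstacles. Sections 3 and 4 treat uniqueness and stability, and Section 5 bounds the noise amplification from below. All theorems are proved in the Appendix.

## 2. MOTIVATION AND CHALLENGES

### 2.1. Certifying a solution by its competitors

Condition (2) rests on the fact that two solutions cannot both be cheap. A solver run from several starting points may return several solutions, none of which satisfies (2). If $L+1$ solutions cannot all be cheap, then $L$ known solutions bound the cost of every unknown one from below, and the best known solution may be certified after all. Optimality tests of this type, based on the minimum distance, are used in soft-decision decoding [11, 12].

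For noisy data the relevant vectors are the *$\delta$-solutions*, meaning those with $\|\mathbf{As}-\mathbf x\|_2\le\delta$. They form a continuum, so the aim is to confine the cheap ones to $L$ small balls.

### 2.2. Challenges

The spark alone cannot give (3). For even $m\ge6$, take

$$\mathbf a_j=\big(1,\ \cos(2\pi j/m),\ \sin(2\pi j/m)\big)^T,\qquad \mathbf x=(2,0,0)^T.$$

This matrix has full spark, and $\mathbf x=\mathbf a_j+\mathbf a_{j+m/2}$ for every $j\le m/2$. With unit weights, three such solutions cost $6<7=T_{\mathbf w}(2,3)$. Some genericity is therefore necessary.

Noise raises a second difficulty. The differences of $L+1$ solutions may be nearly dependent at several scales, so they cannot be treated as $L$ independent tests of a random matrix. A determinant inequality (Lemma 5) will handle all scales together.

## 3. UNIQUENESS

Call $\mathbf A$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic, and a generic matrix has spark $n+1$.

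**Theorem 1.** *Let $\mathbf A$ be generic. Any $L+1$ distinct solutions of $\mathbf{As}=\mathbf x$ have total cost at least $T_{\mathbf w}(L,n)$. Consequently, if $\mathbf s_1,\dots,\mathbf s_L$ are distinct solutions, $\mathbf s_1$ is strictly cheaper than the others, and*

$$\|\mathbf s_1\|_{0,\mathbf w}+\sum_{\alpha=1}^L\|\mathbf s_\alpha\|_{0,\mathbf w}<L\,\mathcal S_{\mathbf w}(n)+w_{(n+1)}, \tag{4}$$

*then $\mathbf s_1$ is the unique solution of $P_{0,\mathbf w}$.*

For $L=1$, condition (4) is exactly (2).

No dictionary admits a much larger threshold. Let $L\le n$, and split the $n+1$ lightest indices into nonempty blocks $B_0,\dots,B_L$. Take a nonzero null vector $\mathbf z$ supported within these indices, and define vectors that vanish elsewhere by

$$\mathbf s_\alpha(i)=(\alpha-\beta)z_i\quad\text{for } i\in B_\beta,\qquad \alpha=0,\dots,L. \tag{5}$$

These are distinct solutions of one system. Their total cost is at most $L\mathcal S_{\mathbf w}(n+1)=T_{\mathbf w}(L,n)+(L-1)w_{(n+1)}$.

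The same construction shows the gain over (2). Take a generic matrix with $n=100$ and $m\ge113$, unit weights, and block sizes $|B_0|=1$, $|B_1|=12$, $|B_2|=\dots=|B_9|=11$. Then $\mathbf s_1$ has 89 nonzero entries, and $\mathbf s_2,\dots,\mathbf s_9$ have 90 each. Condition (4) reads $898<901$, so $\mathbf s_1$ is the unique sparsest solution. Condition (2) stops at 50 entries. Comparing a competitor with each known solution through the spark would not even exclude one with 12 entries.

## 4. STABILITY

Let $n<m\le e^n$ and $0<\sigma\le1$. Let $\bar{\mathbf A}$ be any fixed matrix with column norms at most 1 and spectral norm at most $\sqrt{m/n}$; every matrix satisfies this after scaling. Consider

$$\mathbf A=\bar{\mathbf A}+\frac{\sigma}{\sqrt n}\,\mathbf G, \tag{6}$$

where $\mathbf G$ has independent standard normal entries. The usual Gaussian dictionary is the case $\bar{\mathbf A}=\mathbf 0$, $\sigma=1$. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

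**Theorem 2.** *Fix $L\ge1$ and $1\le q\le n$, and draw $\mathbf A$ from (6). With probability at least $1-3e^{-n}$, the following holds for all $\mathbf w\ge\mathbf 0$, all $\mathbf x$ and all $\delta\ge0$. If $\mathbf s_0,\dots,\mathbf s_L$ are $\delta$-solutions and*

$$\sum_{\alpha=0}^L\|\mathbf s_\alpha\|_{0,\mathbf w}<T_{\mathbf w}(L,q), \tag{7}$$

*then $\|\mathbf s_\alpha-\mathbf s_\beta\|_2\le K\delta$ for some $\alpha\ne\beta$. Either of the following values may be used:*

*(a) for every $q\le n$,*

$$K=(Cm/\sigma)^{CL^2n};$$

*(b) for $q<n-L$,*

$$K=\Big[\frac mn\Big(\frac{CL}{\sigma}\Big)^{L}\Big]^{\frac{5n\log_2(2L)}{n-q-L}}.$$

Part (a) reaches the threshold of Theorem 1 with no loss. In part (b), if $L$, $\sigma$ and $q/n<1$ are fixed and $n$ is large, $K$ is bounded in terms of $m/n$ alone. The weights may be chosen after seeing $\mathbf A$ and $\mathbf x$.

**Corollary 1.** *On the event of Theorem 2:*

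*(i) The $\delta$-solutions of cost below $T_{\mathbf w}(L,q)/(L+1)$ are covered by $L$ balls of radius $K\delta$.*

*(ii) Suppose that $\mathbf s_1,\dots,\mathbf s_L$ are $\delta$-solutions at mutual distances greater than $K\delta$, and that the left side of (4) is below $T_{\mathbf w}(L,q)$. Then every $\delta$-solution of minimum cost is within $K\delta$ of one of them.*

For (i), take a maximal family of such solutions at mutual distances greater than $K\delta$; it has at most $L$ members. For (ii), add the minimizer to the list and apply the theorem.

With $L=1$ and $q=n$, this gives the stability of $P_{0,\mathbf w}$ throughout the range (2) for the dictionaries (6). As $L$ grows, the admissible cost in (i) tends to $\mathcal S_{\mathbf w}(q)$.

## 5. LIMITS ON NOISE AMPLIFICATION

Take unit weights, sparsity $k=(1-\varepsilon)n$ with $0<\varepsilon\le1/2$, and $n\ge16/\varepsilon^2$. Set $L=\lceil2/\varepsilon\rceil$ and $q=\lceil(1-\varepsilon/2)n\rceil$. Then $(L+1)k\le Lq$ and $n-q-L\ge\varepsilon n/4$. Theorem 2(b) therefore applies to all $k$-sparse $\delta$-solutions, with

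$$K\le C(\varepsilon,\sigma)\,(m/n)^{20\varepsilon^{-1}\log_2(6/\varepsilon)}. \tag{8}$$

A power of nearly this order is unavoidable.

**Theorem 3.** *Let $1\le k<n$ and $R\ge1$. Suppose that $\mathbf A$ has column norms at most $R$ and that $\mathbf{AA}^T\succeq R^{-2}(m/n)\mathbf I$. Let $K\ge1$ be such that, for all $\mathbf x$ and $\delta$, any $L+1$ $k$-sparse $\delta$-solutions contain two within distance $K\delta$. Then*

$$K^{n-k}\ge c^n(m/n)^{k/2}/L,$$

*where $c>0$ depends only on $R$.*

The hypothesis holds for all unit-norm tight frames. It also holds with high probability, with $R=4$, for Gaussian dictionaries with $16n\le m\le e^n$ [13]. The exponent in (8) thus cannot be lowered below $(1-\varepsilon)/(2\varepsilon)$, and it is optimal up to a factor $O(\log(1/\varepsilon))$.

## 6. CONCLUSIONS

For generic dictionaries, the half-spark condition for $P_{0,\mathbf w}$ extends to the tests (4), whose thresholds are optimal to within one weight per solution. For randomly perturbed dictionaries, the same thresholds hold under bounded noise, uniformly in the weights and the data.

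These results do not cover every full spark matrix, and by Section 2.2 they cannot. They also give no fast method for finding the solutions. Whether the factor $\log_2(2L)$ in Theorem 2(b) can be removed remains open.

## 7. APPENDIX

Put $\mu=m/n$. Given $\mathbf s_0,\dots,\mathbf s_L$, let $d_i$ be the number of them whose $i$-th entry is nonzero.

**Lemma 1.** *Condition (7) implies $\sum_i\min(d_i,L)\le Lq$.*

*Proof.* Form the multiset with $L$ copies of each weight. If the conclusion fails, the total cost $\sum_iw_id_i$ is at least the sum of its $Lq+1$ smallest members. That sum is $T_{\mathbf w}(L,q)$. □

The next lemma is due to [10]. We include a short proof by differentiation, in the spirit of Mather's work on generic projections [14].

**Lemma 2.** *For generic $\mathbf A$, any $L+1$ distinct solutions of one system have at least $Ln+1$ nonzero entries in total.*

*Proof.* If $\mathbf x=\mathbf 0$, at least $L$ of them are nonzero null vectors, each with at least $n+1$ nonzero entries.

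Let $\mathbf x\neq\mathbf 0$. Choose $\mathbf c\in\mathbb Q^m$ such that the numbers $\lambda_\alpha=\mathbf c^T\mathbf s_\alpha$ are distinct. In characteristic zero, derivations extend to every field extension. So the derivations $\partial_r=\sum_ic_i\,\partial/\partial A_{ri}$ of $\mathbb Q(\mathbf A)$ extend to $\mathbb R$, and

$$\partial_r\mathbf x=\lambda_\alpha\mathbf e_r+\mathbf A\,\partial_r\mathbf s_\alpha,$$

where $\partial_r\mathbf s_\alpha$ vanishes wherever $\mathbf s_\alpha$ does.

Let $H_\alpha$ be the orthogonal complement of the atoms used by $\mathbf s_\alpha$. Every $\mathbf h\in H_\alpha$ satisfies $\mathbf h^T[\partial_1\mathbf x,\dots,\partial_n\mathbf x]=\lambda_\alpha\mathbf h^T$. The spaces $H_\alpha$ lie in distinct left eigenspaces, so their sum is direct. They also lie in $\mathbf x^\perp$. Hence $\sum_\alpha(n-\|\mathbf s_\alpha\|_0)\le n-1$. □

***Proof of Theorem 1.*** Suppose that distinct solutions satisfy (7) with $q=n$. At each index with $d_i=L+1$, subtract $\mathbf s_0(i)$ from all of them. The new vectors are distinct solutions of a common system. By Lemma 1 they have at most $Ln$ nonzero entries, which contradicts Lemma 2.

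Under (4), a further solution costing no more than $\mathbf s_1$ would produce such a list. □

### Balanced patterns

A *pattern* on a finite set $J$ is a sequence $Z_1,\dots,Z_m$ of nonempty subsets of $J$. For a partition $\mathcal P$ of $J$, let $|\mathcal P|$ be its number of blocks and $\mathcal P(Z)$ the number of blocks meeting $Z$. The pattern is *balanced* if

$$\phi(\mathcal P)\triangleq\sum_i\big(|\mathcal P|-\mathcal P(Z_i)\big)-q(|\mathcal P|-1)\le0\quad\text{for every }\mathcal P. \tag{9}$$

This is the weak partition connectivity used for list decoding in [15].

For $J=\{0,\dots,\ell\}$, let $V_i$ be the space of those $\mathbf y\in\mathbb R^\ell$ for which $(y_0,\dots,y_\ell)$, with $y_0=0$, is constant on $Z_i$. Then $\dim V_i=\ell+1-|Z_i|$. Let $\mathcal V$ be the space of $m\times\ell$ matrices whose $i$-th row lies in $V_i$ for each $i$. For a balanced pattern, the partition into singletons gives $D\triangleq\dim\mathcal V\le q\ell$.

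**Lemma 3.** *Let $L+1$ $\delta$-solutions satisfy (7). After relabeling, there are $1\le\ell\le L$ and a balanced pattern on $\{0,\dots,\ell\}$ such that*

$$\mathbf Y=[\mathbf s_1-\mathbf s_0,\dots,\mathbf s_\ell-\mathbf s_0]\in\mathcal V,\qquad\|\mathbf{AY}\|_F\le2\sqrt L\,\delta. \tag{10}$$

*Proof.* Let $Z_i=\{\alpha:\mathbf s_\alpha(i)=0\}$, or any singleton if this set is empty. By Lemma 1, $\phi\le0$ at the partition into singletons, while $\phi=0$ at the one-block partition. So some maximizer of $\phi$ has a block $B$ with $|B|\ge2$.

Put $Z_i'=Z_i\cap B$, or any singleton of $B$ if this is empty. Splitting $B$ by a partition $\mathcal Q$ changes $\phi$ by $\sum_i(|\mathcal Q|-\mathcal Q(Z_i'))-q(|\mathcal Q|-1)$. By maximality this is at most zero, so $(Z_i')$ is balanced on $B$.

Keep the solutions indexed by $B$. Their $i$-th entries are constant on $Z_i'$, and each column of $\mathbf{AY}$ has norm at most $2\delta$. □

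### A determinant inequality

The next proof adapts the extreme-point induction for Brascamp–Lieb inequalities [16]. Discrete inequalities of that type were applied to list recovery in [17]. Write $E_Z$ for the edge set of the complete graph on $Z$.

**Lemma 4.** *Let $F$ be a nondecreasing submodular function of edge sets on $J$, with $F(\emptyset)=0$, that depends only on the connected components. Suppose that numbers $c_Z\ge0$, indexed by nonempty $Z\subseteq J$, satisfy*

$$\sum_Zc_Z(\mathcal P(Z)-1)\ge|\mathcal P|-1\quad\text{for every }\mathcal P. \tag{11}$$

*Then $\sum_Zc_ZF(E_Z)\ge F(E_J)$.*

*Proof.* Use induction on $|J|$, the case $|J|=1$ being trivial. Singletons $Z$ contribute nothing and may be omitted. The objective is linear and nonnegative, so it suffices to treat a vertex $c$ of the polyhedron given by $c\ge0$ and (11).

Suppose that no partition with $1<|\mathcal P|<|J|$ is tight. Then at most one nonvacuous constraint in (11) is tight, so only one $c_Z$ is nonzero. This $Z$ equals $J$, since otherwise $\{Z,J\setminus Z\}$ violates (11). Then $c_J\ge1$, and the claim follows.

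Otherwise, take such a tight partition and a block $B$ with $2\le|B|<|J|$. Subtracting its equality from the constraints obtained by splitting $B$ shows that the nonempty sets $Z\cap B$ satisfy (11) on $B$. By induction,

$$\sum_Zc_ZF(E_{Z\cap B})\ge F(E_B).$$

Next contract $B$ to a point. The images of the sets $Z$ satisfy (11), and $E\mapsto F(E\cup E_B)-F(E_B)$ meets the hypotheses on the contracted set. By induction,

$$\sum_Zc_Z\big[F(E_Z\cup E_B)-F(E_B)\big]\ge F(E_J)-F(E_B).$$

Add the two inequalities and use submodularity in the form $F(E_Z)\ge F(E_{Z\cap B})+F(E_Z\cup E_B)-F(E_B)$. □

Let $\det_V\mathbf W$ be the determinant of the quadratic form $\mathbf W$ in an orthonormal basis of $V$, with value 1 if $V=\{\mathbf 0\}$.

**Lemma 5.** *For a balanced pattern on $\{0,\dots,\ell\}$ and $\mathbf 0\prec\mathbf W\preceq\mathbf I_\ell$,*

$$\prod_i{\det}_{V_i}\mathbf W\ge\ell^{-q\ell}(\det\mathbf W)^q.$$

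*Proof.* Put $\mathbf M=\mathbf W^{-1}$ and $\mathbf e_0=\mathbf 0$, and give the edge $\{\alpha,\beta\}$ the vector $\pm(\mathbf e_\alpha-\mathbf e_\beta)$. Let $F(E)$ be the logarithm of the Gram determinant of a spanning forest of $E$, in the inner product $\ell\mathbf M$. Forests with the same components are bases of the same lattice, so $F$ depends only on the components.

Adding an edge inside a component leaves $F$ unchanged. Adding an edge between components adds the logarithm of its squared distance from the span of $E$. One of these two components avoids the vertex 0. Its indicator vector is orthogonal to that span and has Euclidean inner product $\pm1$ with the new edge. So the Euclidean distance is at least $\ell^{-1/2}$, and the distance in the metric $\ell\mathbf M$ is at least 1. The increments of $F$ are therefore nonnegative, and they do not increase as $E$ grows. Hence $F$ is nondecreasing and submodular.

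By (9), the numbers $c_Z=|\{i:Z_i=Z\}|/(m-q)$ satisfy (11). Lemma 4 gives

$$\sum_i\big[F(E_J)-F(E_{Z_i})\big]\le qF(E_J)=q(\ell\log\ell+\log\det\mathbf M). \tag{12}$$

The edges of $E_{Z_i}$ span $V_i^\perp$. A spanning tree of $Z_i$ has Euclidean Gram determinant 1 if $0\in Z_i$, and $|Z_i|$ otherwise. In both cases this is at most $\ell^{\dim V_i}$, so $F(E_{Z_i})\le\ell\log\ell+\log\det_{V_i^\perp}\mathbf M$.

By Jacobi's identity, $\det_{V_i^\perp}\mathbf M=\det\mathbf M\cdot\det_{V_i}\mathbf W$. The $i$-th term of (12) is thus at least $-\log\det_{V_i}\mathbf W$. □

### A probability estimate

Let $\mathcal E$ be the event that all $\|\mathbf a_i\|_2\le4$ and $\|\mathbf A\|\le5\sqrt\mu$. We use two standard bounds [13]. A column of $\mathbf G$ has norm above $\sqrt n+t$ with probability at most $e^{-t^2/2}$, and the same bound holds for the event $\|\mathbf G\|>\sqrt m+\sqrt n+t$. They give $\Pr(\mathcal E^c)\le me^{-2n}+e^{-n}\le2e^{-n}$.

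**Lemma 6.** *Fix a balanced pattern with $\ell<n-q$, and write $\Delta(\mathbf Y)=\det(\mathbf I+\mathbf Y^T\mathbf Y)^{1/2}$. For $\Delta_0>1$, the probability that $\mathcal E$ holds and some $\mathbf Y\in\mathcal V$ has $\|\mathbf{AY}\|_F\le1$ and $\Delta(\mathbf Y)\ge\Delta_0$ is at most*

$$(C\ell/\sigma)^{2n\ell}\,\Delta_0^{-(n-q-\ell)}.$$

*Proof.* We may assume $D\ge1$.

*Step 1: one such matrix yields many.* Suppose that the event holds, with witness $\mathbf Y_0$. Let $\mathbf N$ be a centered Gaussian element of $\mathcal V$ with covariance $\mathbf I/n$. Its rows are independent, so $\mathbb E\|\mathbf N\|_F^2\le\ell$ and $\mathbb E_{\mathbf N}\|\mathbf{AN}\|_F^2\le16\ell$. With probability at least $1/2$, both $\|\mathbf N\|_F\le2\sqrt\ell$ and $\|\mathbf{AN}\|_F\le8\sqrt\ell$.

For such $\mathbf N$, the singular values satisfy $1+\tau_j(\mathbf Y_0)^2\le9\ell\,(1+\tau_j(\mathbf Y_0+\mathbf N)^2)$. The density of $\mathbf N$ is at most $(n/2\pi)^{D/2}$. Hence the set

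$$\Omega=\{\mathbf Y\in\mathcal V:\ \|\mathbf{AY}\|_F\le9\sqrt\ell,\ \ \Delta(\mathbf Y)\ge(9\ell)^{-\ell/2}\Delta_0\}$$

has volume at least $\frac12(2\pi/n)^{D/2}$.

*Step 2: the expected volume.* For fixed $\mathbf Y$, the rows of $\sqrt n\,\mathbf{AY}$ are independent Gaussians with covariance $\sigma^2\mathbf Y^T\mathbf Y$. Whatever their means,

$$\mathbb E\,e^{-n\|\mathbf{AY}\|_F^2/2}\le\det(\mathbf I+\sigma^2\mathbf Y^T\mathbf Y)^{-n/2}\le\sigma^{-n\ell}\Delta(\mathbf Y)^{-n}.$$

So $\Pr(\|\mathbf{AY}\|_F\le9\sqrt\ell)\le(C/\sigma)^{n\ell}\Delta(\mathbf Y)^{-n}$. By Markov's inequality for the volume of $\Omega$, the required probability is at most

$$(C\sqrt\ell/\sigma)^{n\ell}\,\Delta_0^{-(n-q-\ell)}\,Q,\qquad Q\triangleq\Big(\frac n{2\pi}\Big)^{D/2}\int_{\mathcal V}\Delta(\mathbf Y)^{-(q+\ell)}\,d\mathbf Y. \tag{13}$$

*Step 3: the integral.* For $\mathbf S\succ\mathbf 0$ and $b>(\ell-1)/2$, the multivariate gamma integral [18, Sec. 2.1] is

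$$\int_{\mathbf W\succ\mathbf 0}e^{-\operatorname{tr}\mathbf{WS}}(\det\mathbf W)^{b-\frac{\ell+1}2}d\mathbf W=\Gamma_\ell(b)(\det\mathbf S)^{-b}, \tag{14}$$

where $\Gamma_\ell(b)=\pi^{\ell(\ell-1)/4}\prod_{j=0}^{\ell-1}\Gamma(b-j/2)$. Apply it with $b=(q+\ell)/2$ and $\mathbf S=\mathbf I+\mathbf Y^T\mathbf Y$, and integrate over the rows of $\mathbf Y$ first. This gives

$$Q=\frac{(n/2)^{D/2}}{\Gamma_\ell(b)}\int e^{-\operatorname{tr}\mathbf W}(\det\mathbf W)^{(q-1)/2}\prod_i({\det}_{V_i}\mathbf W)^{-1/2}\,d\mathbf W.$$

Put $t=\operatorname{tr}\mathbf W$ and $p=(q\ell-D)/2\in[0,n\ell/2]$. Lemma 5, applied to $\mathbf W/t$, bounds the product by $\ell^{q\ell/2}t^p(\det\mathbf W)^{-q/2}$. Since $u\le e^u$, we also have $t^p\le(n\ell)^pe^{t/2}$. Using (14) again, now with $\mathbf S=\mathbf I/2$ and parameter $\ell/2$,

$$Q\le n^{q\ell/2}\,\ell^{q\ell}\,2^{\ell^2/2}\prod_{j=1}^\ell\frac{\Gamma(j/2)}{\Gamma((q+j)/2)}.$$

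By log-convexity of $\Gamma$, each ratio is at most the one with $j=1$, which is at most $(C/q)^{q/2}$ by Stirling's formula. Since $(n/q)^q\le e^n$ and $\ell<n$, we get $Q\le(C\ell)^{n\ell}$. Substitute this into (13). □

### Stability

***Proof of Theorem 2(a).*** Fix a balanced pattern with $\ell\le L$ and $D\ge1$; if $D=0$, the matrix in (10) is zero. Each $V_i$ has a basis of 0/1 vectors with disjoint supports. In these bases, $\mathbf Y\mapsto\mathbf{AY}$ is an $n\ell\times D$ matrix $\boldsymbol\Phi$. Its entries are zeros or entries of $\mathbf A$, and each entry of $\mathbf A$ occurs in at most $L$ of its columns.

For generic $\mathbf A$, the matrix $\boldsymbol\Phi$ is injective. Indeed, suppose that $\mathbf{AY}=\mathbf 0$ with $\mathbf 0\ne\mathbf Y\in\mathcal V$. Take the zero vector and the columns of $\mathbf Y$, and in each coordinate $i$ subtract their common value on $Z_i$. This gives solutions of one system. Grouping the equal ones defines a partition $\mathcal P$ with $|\mathcal P|\ge2$. By (9), the distinct solutions have at most $n(|\mathcal P|-1)$ nonzero entries, contrary to Lemma 2.

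Hence some $D\times D$ minor $f(\mathbf A)$ of $\boldsymbol\Phi$ is a nonzero integer polynomial. Its total degree is $D\le nL$, and its degree in each variable is at most $L$.

Each entry $X$ of $\mathbf A$ has density at most $\rho=\sqrt n/\sigma$, so $\mathbb E|X-z|^{-1/2}\le3\sqrt\rho$ for all $z\in\mathbb C$. By factoring and Hölder's inequality, a monic polynomial $h$ of degree $d\le L$ satisfies $\mathbb E|h(X)|^{-1/(2L)}\le(3\sqrt\rho)^{d/L}$. Integrate the variables of $f$ one at a time, passing each time to the leading coefficient. The last coefficient is a nonzero integer, so

$$\mathbb E|f(\mathbf A)|^{-1/(2L)}\le(3\sqrt\rho)^n.$$

A balanced pattern is specified by at most $n\ell$ pairs $(i,\alpha)$ with $\alpha\notin Z_i$. So there are at most $L(2e\mu)^{nL}$ balanced patterns with $\ell\le L$. By Markov's inequality and a union bound, with probability at least $1-e^{-n}$ all the chosen minors satisfy $|f(\mathbf A)|\ge(Cm/\sigma)^{-CL^2n}$.

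On $\mathcal E$ we have $\|\boldsymbol\Phi\|\le5\sqrt{\mu L}$, and the product of the singular values of $\boldsymbol\Phi$ is at least $|f(\mathbf A)|$. Hence every $\mathbf Y\in\mathcal V$ satisfies

$$\|\mathbf Y\|_F\le\sqrt L\,(5\sqrt{\mu L})^{nL}\,|f(\mathbf A)|^{-1}\|\mathbf{AY}\|_F.$$

Applying this to (10) proves (a). □

***Proof of Theorem 2(b).*** Set $\Lambda=[\mu^4(C_1L/\sigma)^{3L}]^{n/(n-q-L)}$, where $C_1$ is a large absolute constant. Call an index $i$ *active* if $Z_i\ne J$.

*Step 1: patterns with few active indices.* We claim that, with probability at least $1-3e^{-n}$, the event $\mathcal E$ holds together with the following. For all $1\le d\le\ell\le L$ and all balanced patterns on $\{0,\dots,\ell\}$ with at most $4dn$ active indices, the $d$-th largest singular value satisfies

$$\tau_d(\mathbf Y)\le\Lambda\|\mathbf{AY}\|_F\qquad\text{for all }\mathbf Y\in\mathcal V. \tag{15}$$

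A violation can be scaled so that $\tau_d(\mathbf Y)=\Lambda$. It then falls under Lemma 6 with $\Delta_0=\Lambda^d$.

There are at most $(2\mu)^{4dn}$ choices of the active set. The pattern is then specified by at most $n\ell$ pairs out of at most $8\ell^2n$, which leaves at most $(8e\ell)^{n\ell}$ choices. So for given $\ell$ and $d$, the probability that $\mathcal E$ holds and (15) fails is at most

$$(2\mu)^{4dn}(8eL)^{nL}(CL/\sigma)^{2nL}\Lambda^{-d(n-q-L)}\le e^{-2Lnd}.$$

The sum over $\ell$ and $d$ is at most $e^{-n}$, which proves the claim.

*Step 2: discarding rows.* Let $\mathbf Y$ be as in (10), with singular values $\tau_1\ge\dots\ge\tau_\ell$, and put $\tau_j=0$ for $j>\ell$. Fix $d\le\ell$. Let $U$ be the span of the first $r=\min(2d-1,\ell)$ right singular vectors, and put $\gamma=(2L)^{-2L}$. Let $I$ be the set of indices $i$ for which $V_i$ contains a unit vector within distance $\gamma$ of $U$.

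Apply Lemma 5 to $\mathbf W=\gamma^2\mathbf P_U+\mathbf P_{U^\perp}$, where $\mathbf P$ denotes orthogonal projection. Every factor $\det_{V_i}\mathbf W$ is at most 1, and for $i\in I$ it is at most $2\gamma^2\le\gamma^{3/2}$. Thus

$$\gamma^{3|I|/2}\ge\ell^{-q\ell}\gamma^{2rq}\ge\gamma^{q/2+2rq},$$

which gives $|I|\le4dn$.

Let $\mathbf Y'$ be $\mathbf Y$ with the rows outside $I$ set to zero. Replacing $Z_i$ by $J$ for $i\notin I$ preserves (9), so (15) applies to $\mathbf Y'$. A discarded row has norm at most $\gamma^{-1}$ times its distance from $U$. The squared distances of all rows from $U$ sum to $\sum_{j\ge2d}\tau_j^2$. Hence $\|\mathbf Y-\mathbf Y'\|_F\le\sqrt L\,\tau_{2d}/\gamma$, and

$$\tau_d\le\Lambda\Big(2\sqrt L\,\delta+\frac{5\sqrt{\mu L}}{\gamma}\tau_{2d}\Big)+\frac{\sqrt L}{\gamma}\tau_{2d}\le\Theta\max(\delta,\tau_{2d}),$$

where $\Theta=8\Lambda\sqrt{\mu L}/\gamma$.

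*Step 3: iteration.* Use this for $d=1,2,4,\dots$ until $2d>\ell$. It yields

$$\|\mathbf s_1-\mathbf s_0\|_2\le\tau_1\le\Theta^{\log_2(2L)}\delta.$$

Finally, $\Theta\le[\mu(CL/\sigma)^L]^{5n/(n-q-L)}$. □

### The lower bound

***Proof of Theorem 3.*** Put $\delta=1/(2K)$. For an index set $S$ of size $k$, let $v_S=\det(\mathbf A_S^T\mathbf A_S)^{1/2}$. The sum $\sum_Sv_S^2$ is the $k$-th elementary symmetric function of the eigenvalues of $\mathbf{AA}^T$, so it is at least $(\mu/R^2)^k$. Hadamard's inequality gives $v_S\le R^k$. Hence $\sum_Sv_S\ge\mu^kR^{-3k}$.

Let $X_S$ be the set of vectors with support $S$ such that $1\le\sqrt k\,|s_i|\le2$ on $S$ and $\|\mathbf{As}\|_2\le3R$. Under the first restriction, the average of $\|\mathbf{As}\|_2^2$ over the signs of the entries is at most $4R^2$. So $X_S$ has $k$-dimensional volume at least $\frac12(2/\sqrt k)^k$.

The $\delta$-neighborhood of $\mathbf AX_S$ therefore has volume at least $\frac12v_S(2/\sqrt n)^n\delta^{n-k}$. It lies in the ball of radius $4R$, whose volume is at most $(4R)^n(2\pi e/n)^{n/2}$. By averaging, some $\mathbf x$ has a $\delta$-solution in $X_S$ for at least $c_1^n\mu^k\delta^{n-k}$ sets $S$, where $c_1>0$ depends only on $R$.

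Among these sets, choose a maximal family with $|S\setminus S'|\ge k/2$ for all distinct members. The corresponding solutions are at mutual distance at least $1>K\delta$, so the family has at most $L$ members. For each member $S$, at most $2^k(2em/k)^{k/2}\le C^n\mu^{k/2}$ sets $S'$ satisfy $|S'\setminus S|<k/2$. By maximality,

$$c_1^n\mu^k(2K)^{-(n-k)}\le L\,C^n\mu^{k/2},$$

which is the claim. □
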